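# Learning-based Histogram Query: The Price of Determinism in Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A histogram query asks a database how many items of a chosen pool carry the label 1. In the learning-based model of [1], item $i$ comes with side information $x_i$, and its binary label is $y_i=h^*(x_i)$ for an unknown member $h^*$ of a known class $\mathcal H$. The user therefore knows that $\mathbf y$ lies in

$$F=\{(h(x_1),\dots,h(x_n)) : h\in\mathcal H\}\subseteq\{0,1\}^n .$$

How many queries are needed to recover $\mathbf y$, and how does this depend on the number of rounds?

The manuscript [1] answers in terms of the VC dimension $d$. It gives the bound $O(d\ell n^{1/(\ell+1)}\log^2 n)$ for $\ell+1$ rounds, and states without proof that $d$ random queries suffice. The latter statement is false in general: the unit vectors have $d=1$ and need $\Omega(\log n)$ queries, since every answer is 0 or 1. Nor is $d$ a lower bound for an individual class. One query identifies any union of $d$ disjoint blocks of sizes $1,2,4,\dots,2^{d-1}$.

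For the full cube and for sparse vectors the problem is classical coin weighing [2, 3, 4], also studied as the pooled data problem [5, 6]. General classes have been treated for Boolean tests [7, 8]. For histogram queries on a general $F$, the best bounds we know of are the counting converse $\Omega(\log|F|/\log n)$ and the hashing bound $O(\log|F|)$. They differ by a factor of $\log n$.

We compare algorithms with the optimum for the given class and dataset. As a benchmark, a short argument shows that the randomized optimum is, up to a constant factor, the growth exponent of Hamming balls in $F$. Our main result determines how much more a deterministic algorithm needs. It must succeed on all of $F$ within a fixed budget. The table gives the worst-case ratio between its optimal cost and the randomized optimum, up to constant factors.

| Rounds | Arbitrary $F$ | VC dimension at most $d$, for fixed $d\ge2$ |
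|---|---|---|
| 1 | $\log n$ | $\log n$ |
| 2 | $(\log n)^{1/3}$ | $\log\log n$ |
| any $r$ | $(\log n)^{1/(2^r-1)}+\log\log\log n$ | $\log^{(r)}n+\log^*n$ |
| unlimited | $\log\log\log n$ | $\log^*n$ |

Each upper bound holds for every $F$ in its column, and each is matched by a construction. The constants do not depend on $r$. In the right column they depend on $d$.

Several ingredients come from elsewhere. The growth exponent is the growth rate used for embedding graphs in lattices by Linial, London and Rabinovich [9] and by Krauthgamer and Lee [10], who also work with doubly exponential scales. The Fourier step of Lemma 4 is Halász's method, in the form given by Ferber, Jain and Zhao [11]. Our converses are pointer-chasing constructions, and one of them borrows the private copies from Tutte's construction of triangle-free graphs with large chromatic number. Iterated-logarithm round tradeoffs are also known in communication complexity [12].

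## 2 Main Results

Throughout, $n\ge2$, $|F|\ge2$, logarithms have base 2, and $d\ge1$ is an upper bound on the VC dimension of $F$. A query is any set $Q\subseteq[n]$, and its exact answer is $\sum_{i\in Q}y_i$. We count queries in the worst case over $\mathbf y\in F$:

- $R(F)$ is the optimum over adaptive randomized algorithms that succeed with probability at least $2/3$ on each $\mathbf y$.
- $D_r(F)$ is the optimum over deterministic algorithms with at most $r$ rounds.
- $D(F)=\min_r D_r(F)$.

Put $\log^{(1)}n=\log n$ and $\log^{(k+1)}n=\max\{1,\log\log^{(k)}n\}$. Let $\log^*n$ be the least $k$ with $\log^{(k)}n=1$.

Let $B(f,s)$ be the set of vectors of $F$ within Hamming distance $s$ of $f$. The *growth exponent* $\gamma=\gamma(F)$ is the least real number $\gamma\ge1$ such that

$$|B(f,s)|\le(s+1)^{\gamma}\qquad\text{for all } f\in F,\ s\ge1 .$$

In particular, $|F|\le(n+1)^\gamma$.

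A *random query* contains each item independently with probability $1/2$. Vectors *collide* if they receive the same answers. For two vectors at distance $s\ge1$, the difference of their answers to one random query is a shifted binomial variable, so

$$\mathbb P\{\text{collision}\}\le 2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,\ (s+1)^{-1/2}\}. \tag{1}$$

### 2.1 Randomized Non-adaptive Query

**Theorem 1 (Randomized Histogram Query)** *For every $F$,*

$$\gamma/3\le R(F)\le 2\gamma+7 .$$

*The upper bound is attained by non-adaptive random queries.*

**Proof.** On $B(f,s)$, a query has at most $2s+1\le(s+1)^2$ possible answers. A deterministic algorithm with $q$ queries is therefore correct on at most $(s+1)^{2q}$ members of this ball. Averaging over the coins gives

$$|B(f,s)|\le\tfrac32(s+1)^{2R(F)}\le(s+1)^{2R(F)+1}.$$

Since $R(F)\ge1$, we obtain $\gamma\le3R(F)$.

Now ask $M=\lceil2\gamma\rceil+6$ random queries. By (1), another vector of $F$ collides with $\mathbf y$ with probability at most

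$$\sum_{s\ge1}(s+1)^{\gamma-M/2}\le\sum_{j\ge2}j^{-3}<\tfrac13 . \qquad\blacksquare$$

**Corollary 2 (Agnostic Histogram Query)** *Let $1\le k\le n/2$, and let $F^{(k)}$ consist of all vectors within distance $k$ of $F$. Put $\theta(s)=s\log(en/s)/\log(s+1)$. Then*

$$R(F^{(k)})=\Theta\big(\gamma(F)+\theta(k)\big).$$

**Proof.** The set $F^{(k)}$ contains $F$ and a full ball of radius $k$, so $\gamma(F^{(k)})=\Omega(\gamma+\theta(k))$.

Conversely, consider a ball of radius $s$ in $F^{(k)}$. If $s\ge k$, it lies within distance $k$ of a ball of radius $3s$ in $F$. Its size is then at most $(3s+1)^\gamma(en/k)^k\le(s+1)^{2\gamma+\theta(k)}$.

If $s<k$, its size is at most $(en/s)^s=(s+1)^{\theta(s)}$. Here $\theta(s)\le4\theta(k)$, because both $\log(en/s)/\log(en/k)$ and $\log(k+1)/\log(s+1)$ are at most $2\sqrt{k/s}$. Theorem 1 completes the proof. ■

### 2.2 Deterministic Adaptive Query

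A deterministic algorithm cannot ignore the few vectors on which a random design fails. We therefore choose each round so that *every* outcome leaves a small candidate set. A set of queries splits a candidate set $V$ into *cells*, which are its maximal colliding subsets.

**Algorithm 1** Deterministic Learning-based Histogram Query (DetLHQ)

```
Input: F, the number of rounds r, and bounds λ_1, ..., λ_{r-1}.
Output: The label vector y.
V ← F;
for i = 1 to r-1 do
    Take queries from Lemma 6 whose cells in V have size ≤ 2^(γ λ_i);
    Ask them, and replace V by the cell that matches the answers;
end for
Ask the queries of Lemma 6(d) for V, and output the matching vector;
```

**Theorem 3 (Achievability of Deterministic Histogram Query)** *For every $F$ and every $r\ge1$, suitable choices of the $\lambda_i$ give*

$$D_r(F)=O\Big(\gamma\cdot\big(r+(\log n)^{1/(2^r-1)}\big)\Big), \tag{2}$$

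$$D_r(F)=O\Big(\gamma\cdot\big(r+d\log(2d)\,\log^{(r)}n\big)\Big). \tag{3}$$

*The implied constants are absolute.*

The key fact is that a large, well-separated set is much less likely to collide than a single pair. Call a set *$s$-separated* if its pairwise distances are at least $s$. Define

$$\phi(t)=\min\{2^t,(t+1)^d\}.$$

Consider a coordinate projection of $F$. An affine subspace of dimension at most $t$ contains at most $\phi(t)$ of the projected vectors. Indeed, some set of at most $t$ coordinates determines the points of the subspace, and the Sauer–Shelah lemma applies to those coordinates.

**Lemma 4** *Let $s\ge2^{16}$, and let $t$ be an integer with $1\le t\le s^{1/4}$. Every $s$-separated set $W\subseteq F$ of size $2\phi(t)$ contains vectors $f_0,\dots,f_t$ that all collide under one random query with probability at most $s^{-t/10}$.*

**Proof.** Take an even integer $\ell\in[\sqrt s/2,\sqrt s]$, and assign each item to one of $\ell$ parts at random. A given pair in $W$ agrees on a given part with probability at most $e^{-s/\ell}\le e^{-\sqrt s}$. Moreover,

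$$\ln(\ell|W|^2)\le\tfrac12\ln s+3s^{1/4}<\sqrt s .$$

Hence there is a partition $P_1,\dots,P_\ell$ such that $W$ projects injectively to every part.

Choose $f_0\in W$ arbitrarily, and suppose that $f_0,\dots,f_{i-1}$ are chosen, with $i\le t$. On each part, their affine hull contains the projections of at most half of $W$. So some $f_i\in W$ increases the affine dimension on at least half of the parts.

Let $A$ be the matrix with rows $f_i-f_0$, $1\le i\le t$. Let $a_1,\dots,a_n\in\mathbb Z^t$ be its columns, and let $\rho_k$ be the rank of the columns in $P_k$. Our choice gives $\sum_k\rho_k\ge t\ell/2$. For uniform $\xi\in\{0,1\}^n$, Fourier inversion and Hölder's inequality yield

$$\mathbb P\{A\xi=0\}\le\int_{[0,1]^t}\prod_{i=1}^n|\cos\pi\langle a_i,\omega\rangle|\,d\omega\le\prod_{k=1}^{\ell}\Big(\int_{[0,1]^t}\prod_{i\in P_k}|\cos\pi\langle a_i,\omega\rangle|^{\ell}\,d\omega\Big)^{1/\ell}.$$

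In part $k$, keep $\rho_k$ linearly independent columns and bound the other factors by 1. For the columns kept, the numbers $\langle a_i,\omega\rangle \bmod 1$ are independent and uniform, because a surjective homomorphism of tori preserves the uniform measure. Also,

$$\int_0^1|\cos\pi v|^\ell\, dv=2^{-\ell}\binom{\ell}{\ell/2}\le\ell^{-1/2}.$$

The probability is thus at most $\ell^{-\sum_k\rho_k/(2\ell)}\le\ell^{-t/4}$. Finally, $\ell\ge s^{2/5}$. ■

**Lemma 5** *Let $s,t$ be as in Lemma 4 and let $M\ge1$. Let $\mathcal B$ be a family of subsets of $F$, each of size at most $s^{M/40}$. Under $M$ random queries, the probability that some member of $\mathcal B$ contains a colliding $s$-separated set of size $2\phi(t)$ is at most $|\mathcal B|\,s^{-Mt/20}$.*

**Proof.** Such a set contains a tuple as in Lemma 4. At most $|\mathcal B|s^{M(t+1)/40}\le|\mathcal B|s^{Mt/20}$ such tuples lie inside members of $\mathcal B$. Each collides with probability at most $s^{-Mt/10}$. ■

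**Lemma 6 (One Round)** *Let $V\subseteq F$ satisfy $|V|\le2^{\gamma\lambda}$, where $\lambda\ge2$. In each case below, there is a set of queries all of whose cells in $V$ have size at most $2^{\gamma\lambda'}$.*

- *(a) For any $u\ge1$: $\lceil120\gamma u\rceil$ queries, with $\lambda'=\max\{29,\ 3\sqrt{\lambda/u}\}$.*
- *(b) $\lceil120\gamma\rceil$ queries, with $\lambda'=20d\log^2(2\lambda)$.*
- *(c) $O(d\gamma\log(2\lambda))$ queries, with $\lambda'=19d\log(2\lambda)$.*
- *(d) $\lceil2\gamma\lambda\rceil$ queries, with $\lambda'=0$.*

**Proof.** We first derive a bound common to (a) and (b). Draw $M\ge120\gamma$ random queries. Let $z\ge1$ satisfy $|V|\le2^{Mz}$, and let $b\ge16+4\log z$. Define scales $s_j=2^{b2^j}$, and let $J\ge0$ be the least index with $\log s_J\ge8z$. Then $J\le\log z$. For $j<J$, put

$$t_j=\Big\lceil\frac{40z}{\log s_j}\Big\rceil\le\frac{48z}{\log s_j}\le3z\le s_j^{1/4}.$$

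For each $j<J$, apply Lemma 5 with $(s_j,t_j)$ to the balls $B(f,s_{j+1})$, $f\in V$. Their sizes are at most $s_j^{3\gamma}\le s_j^{M/40}$. The bad event of that lemma has probability at most $2^{Mz}2^{-2Mz}=2^{-Mz}$.

By (1), the probability that two vectors of $V$ at distance greater than $s_J$ collide is at most

$$|V|\sum_{s>s_J}(s+1)^{\gamma-M/2}\le2^{Mz}s_J^{-M/4}\le2^{-Mz}.$$

Since $(1+\log z)2^{-Mz}<1/2$, with probability more than $1/2$ none of these events occurs.

In that case, every cell $W$ lies in one ball of radius $s_J$ centered in $W$. For $f\in W$ and $j<J$, a maximal $s_j$-separated subset of $W\cap B(f,s_{j+1})$ has fewer than $2\phi(t_j)$ elements. The balls of radius $s_j$ around those elements cover $W\cap B(f,s_{j+1})$. Descending through the scales gives

$$\log|W|\le\gamma(b+1)+\sum_{j<J}\log\big(2\phi(t_j)\big). \tag{4}$$

(a) Take $z=\max\{1,\lambda/(120u)\}$ and $b=16\sqrt z$, which is at least $16+4\log z$. As $\log(2\phi(t_j))\le2t_j\le96z/(b2^j)$, the sum in (4) is at most $12\sqrt z$. Hence $\log|W|\le29\gamma\sqrt z\le\gamma\lambda'$.

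(b) Take $z=\lambda$ and $b=16+4\log\lambda$. The sum in (4) has at most $\log\lambda$ terms, each at most $1+d\log(3\lambda+1)\le3d\log(2\lambda)$. The first term of (4) is at most $17\gamma\log(2\lambda)$. Together these give the claim.

(c) Fix the queries from (b), and let $\mathcal B$ be the family of their cells. To the same round add $M=\lceil50d\gamma\log(2\lambda)\rceil$ random queries. Put $s=(2\lambda)^{16}$ and $t=\lceil\lambda\rceil$. Every member of $\mathcal B$ has size at most $s^{M/40}$, and $|\mathcal B|s^{-Mt/20}<1/2$.

By Lemma 5, we can choose the added queries so that each new cell is covered by fewer than $2\phi(t)$ balls of radius $s$. The logarithm of its size is then at most

$$1+d\log(2\lambda)+\gamma\big(16\log(2\lambda)+1\big)\le19d\gamma\log(2\lambda).$$

(d) By (1), the expected number of colliding pairs under $\lceil 2\gamma\lambda\rceil$ random queries is less than $1/2$. ■

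**Proof of Theorem 3.** For (2), put $u=(2\log n)^{1/(2^r-1)}$. We maintain the bound $|V|\le2^{\gamma\lambda}$, where

$$\lambda=29\cdot2^k\,u^{2^k-1}\quad\text{when } k \text{ rounds remain.}$$

It holds for $k=r$, since $|F|\le2^{2\gamma\log n}$. For $k\ge2$, use Lemma 6(a) with parameter $\max\{1,2^{1-k}u\}$. The bound is preserved, because

$$3\sqrt{\lambda/(2^{1-k}u)}=3\sqrt{58}\cdot2^{k-1}u^{2^{k-1}-1}\le29\cdot2^{k-1}u^{2^{k-1}-1}.$$

For $k=1$, Lemma 6(d) uses $\lceil116\gamma u\rceil$ queries. The total is $O(\gamma(r+u))$.

For (3), the case $r=1$ is Lemma 6(d), so let $r\ge2$. Write $L_i=\log^{(i)}n$ and $K=2^{14}d^2$, so that $20d\log^2(8K)\le K$. Use Lemma 6(b) in the first $r-2$ rounds. After $i$ of these rounds we may take $\lambda=KL_{i+1}^2$. This is true for $i=0$, and the induction step is

$$20d\log^2(2KL_{i+1}^2)\le20d\log^2(8K)\,L_{i+2}^2\le KL_{i+2}^2 .$$

After these rounds, $\log(2\lambda)=O(\log(2d)L_r)$. Finish with parts (c) and (d), each of which uses $O(\gamma d\log(2d)L_r)$ queries. ■

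### 2.3 Converse Bounds on Deterministic Query

Every $F\subseteq\{0,1\}^n$ arises from a hypothesis class by taking $x_i=i$. Adding items whose label is always 0 changes none of our parameters.

Both constructions below are built in levels. The labels at one level describe which alternatives are possible at the next level down. The adversary uses that description to select alternatives that the earlier queries cannot distinguish.

**Theorem 7 (Converse Bound for Arbitrary Classes)** *Let $g,r,M\ge1$ be integers with $\log n\ge2(48Mg)^{2^r-1}$. There is a class $F\subseteq\{0,1\}^n$ with $\gamma(F)\le16g$ and $D_r(F)>M$. If $M=gr$, then also $D(F)>M$.*

**Proof.** *Construction.* For $0\le j\le r$, put

$$b_j=(48Mg)^{2^j-1},\qquad s_j=2^{b_j},\qquad k_j=8gb_j .$$

Level $j$ consists of $k_j$ groups of blocks. All blocks are disjoint, and those at level $j$ have $s_j$ items. A group has $K_j=2^{3Mb_j}$ blocks if $j<r$, and two blocks if $j=r$.

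Level $j<r$ has at most $2^{12Mgb_j}\le2^{b_{j+1}}$ items. For $j\ge1$ we have $k_j\le2^{b_j}/4$, so level $r$ has at most $4^{b_r}/2$ items. The total is at most $4^{b_r}\le n$.

A *menu* for level $j$ lists an ordered pair of distinct blocks from each group. A menu and a string $a_j\in\{0,1\}^{k_j}$ select one block from each group. For $j\ge1$, level $j-1$ has at most $K_{j-1}^{2k_{j-1}}=2^{b_j}$ menus.

We need a map $\pi_j$ from $\{0,1\}^{k_j}$ to the menus of level $j-1$. Write $k=k_j$ and $b=b_j$. For $v\in\{-s_j,\dots,s_j\}^k$, the form $\langle v,a\rangle$ takes at most $ks_j+1\le2^{2b}$ values on $\{0,1\}^k$. Call a subset of $\{0,1\}^k$ a *slice* if it is defined by $g$ equations $\langle v_i,a\rangle=c_i$ of this kind and has at least $2^{k-2gb}=2^{3k/4}$ elements.

There are at most $2^{(2bk+2b)g}\le2^{k^2/2}$ slices. Under a uniformly random map, a given slice misses a given menu with probability at most $\exp(-2^{3k/4-b})\le\exp(-2^{k/2})$. As $k\ge384$, a union bound gives a map $\pi_j$ that sends every slice *onto* the set of menus. In particular, $\pi_j$ is surjective.

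Fix a menu for level $r$. A sequence $(a_r,\dots,a_0)$ now defines a vector. Level $r$ uses the fixed menu with $a_r$, and level $j<r$ uses the menu $\pi_{j+1}(a_{j+1})$ with $a_j$. The selected blocks get label 1, and all other items get label 0. Let $F$ be the set of these vectors.

*Growth.* If $j$ is the highest level at which two sequences differ, their vectors use the same level-$j$ menu and are at distance at least $2s_j$. Given a radius $s$, take the largest $j$ with $2s_j\le s$. If there is none, the ball is a single point. Otherwise all its members agree on the strings above level $j$, and its size is at most

$$2^{k_0+\dots+k_j}\le2^{2k_j}=s_j^{16g}.$$

Thus $\gamma(F)\le16g$.

*Adversary.* Consider an algorithm with at most $M$ queries. The adversary works in stages $j=r,r-1,\dots,1$. At the start of stage $j$, the strings above level $j$ are fixed, and hence so is the level-$j$ menu. The adversary maintains two properties:

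- In each group of level $j$, the two menu blocks meet every earlier query in the same number of items.
- In each lower group there is a set of *live* blocks, all of which meet every earlier query in the same number of items.

Initially all lower blocks are live. A new query splits the live blocks of a level-$i$ group into at most $s_i+1$ classes, and the adversary keeps the largest. Since $K_i\ge2(s_i+1)^M$, at least two blocks always remain.

Against an $r$-round algorithm, a stage is one round. The adversary first refines the live sets using all queries of the round. It then forms a level-$(j-1)$ menu from live blocks and fixes an $a_j$ that $\pi_j$ maps to this menu. The answers to the round are now the same for all choices of live blocks, and it gives these answers.

Against a fully adaptive algorithm with $M=gr$, a stage is $g$ consecutive queries. The contribution of level $j$ to a query is a constant plus a form $\langle v,a_j\rangle$ as above. For each query, the adversary refines the live sets, keeps the strings $a_j$ on which this form takes its most frequent remaining value, and answers accordingly. At the end of the stage the remaining strings form a slice. One of them is therefore mapped to a level-$(j-1)$ menu of live blocks, and the adversary fixes it.

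In both cases the two properties pass to the next stage, and all earlier answers stay valid. After stage 1, every choice of $a_0$ gives a vector of $F$ consistent with all answers. The algorithm therefore fails. ■

**Theorem 8 (Converse Bound for VC Dimension Two)** *Let $r,M\ge1$ be integers with $\log^{(r)}n\ge8M+8$. There is a class $F\subseteq\{0,1\}^n$ of VC dimension at most 2 with $\gamma(F)=1$ and $D_r(F)>M$.*

**Proof.** *Construction.* For $j\ge0$ we define an item set $X_j$, an index set $I_j$, and classes $G_j(\iota)\subseteq\{0,1\}^{X_j}$ for $\iota\in I_j$. Each class has $m_j$ vectors, and each vector has $w_j$ ones.

The set $X_0$ has $2^M+1$ items, regarded as level-0 blocks of size one. The index set $I_0$ consists of all pairs of items, and $G_0(\iota)$ consists of the two unit vectors supported in $\iota$. Thus $m_0=2$ and $w_0=1$.

Given level $j$, put

$$N=|I_j|,\qquad s=Nm_j,\qquad K=N(s+1)^{(2w_j+2)^M}.$$

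Take $K$ disjoint level-$(j+1)$ blocks of $s$ items each. A *list* is a set of $N$ of these blocks, and $I_{j+1}$ is the set of all lists. Give every list $L$ a private copy of $X_j$ and a bijection $\beta_L:L\to I_j$. The set $X_{j+1}$ consists of the blocks and all the private copies. Define

$$G_{j+1}(L)=\{\mathbf 1_c+f:\ c\in L,\ f\in G_j(\beta_L(c))\text{ on the private copy of }L\}.$$

Then $m_{j+1}=s$ and $w_{j+1}=w_j+s$.

*Adversary.* Game $j$ has two phases and at most $M$ queries in total. In the first phase, the algorithm asks adaptive queries on $X_j$ and stops when it likes. The adversary then names an index $\iota\in I_j$. In the second phase, the algorithm has $j$ rounds. The adversary wins if two vectors of $G_j(\iota)$ are consistent with all its answers. We show by induction that it can win.

In Game 0 it always keeps the larger class of items, so a pair remains after $M$ queries.

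For Game $j+1$, it runs a winning strategy for Game $j$ on each private copy. These private strategies give answers in $\{0,\dots,w_j\}$. It also maintains a family $\mathcal L$ of live lists, initially $I_{j+1}$.

Let $\chi(\mathcal L)$ be the least number of colors for the blocks that leaves no list of $\mathcal L$ monochromatic, with $\chi(\emptyset)=1$. Initially $\chi(\mathcal L)\ge K/N$. On a first-phase query, the adversary restricts $\mathcal L$ twice.

1. Let $\mathcal L_v$ consist of the live lists whose private strategy answers $v$. Taking the product of colorings shows that $\chi(\mathcal L)\le\prod_v\chi(\mathcal L_v)$. Choose $v$ with $\chi(\mathcal L_v)\ge\chi(\mathcal L)^{1/(w_j+1)}$.
2. Let $\mathcal L_{v,e}$ consist of the lists in $\mathcal L_v$ all of whose blocks meet the query in exactly $e$ items. Using a separate palette for each $e$ shows that $\chi(\mathcal L_v)\le\sum_e\chi(\mathcal L_{v,e})$. Choose $e$ with $\chi(\mathcal L_{v,e})\ge\chi(\mathcal L_v)/(s+1)$.

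It answers $v+e$ and keeps $\mathcal L_{v,e}$. By induction on $q\le M$, after $q$ queries

$$\log\chi(\mathcal L)\ge(2w_j+2)^{M-q}\log(s+1)>0 .$$

So $\mathcal L$ is never empty, and the adversary names any live list $L$.

It passes the first round of the second phase to the private strategy of $L$, as further *first-phase* queries. It then ends that strategy's first phase, receives an index $\iota$, and fixes the block $c=\beta_L^{-1}(\iota)$. The remaining $j$ rounds form the second phase of the private game. Each second-phase query $Q$ is answered with the private answer plus $|Q\cap c|$. The two vectors surviving the private game, with $\mathbf 1_c$ added, are consistent with every answer. This completes the induction.

Let $F=G_r(L)$, where $L$ is the list named in Game $r$ after an empty first phase. Then $D_r(F)>M$. We keep only the blocks of $L$ and its private copy.

*Growth.* We show by induction that every $G_j(\iota)$ has growth exponent 1. This is clear for $j=0$. Two vectors of $G_{j+1}(L)$ with different top blocks are at distance at least $2s$. A ball of smaller radius therefore lies in a translate of some $G_j(\iota)$. Any other ball has radius at least $2s$ and at most $m_{j+1}=s$ members.

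*VC dimension.* Each vector of $F$ uses exactly one block at each level. So two items of the same level are either always equal or never both 1, and a shattered set has at most one item per level.

An item $p$ of level $i$ lies in nested private copies belonging to lists $L_r,\dots,L_{i+1}$. A vector that equals 1 at $p$ must use the block $\beta_{L_k}^{-1}(L_{k-1})$ at every level $k\ge i+2$. Its values at all those levels are therefore determined. Taking $p$ of lowest level in a shattered set shows that the set meets only levels $i$ and $i+1$. It has at most two items.

*Number of items.* Put $T_0=4^{M+1}$ and $T_{j+1}=2^{T_j^3}$. We claim that $T_j$ bounds each of $|I_j|$, $|X_j|$, $m_j$ and $(2w_j+2)^M$. This holds for $j=0$. With $T=T_j\ge16$, the next step has

$$s\le T^2,\qquad K\le T^{3T},\qquad |I_{j+1}|\le T^{3T^2},\qquad |X_{j+1}|\le T^{4T^2},\qquad(2w_{j+1}+2)^M\le T^{3T},$$

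and all of these are at most $2^{T^3}$.

The class $F$ uses at most $T_{r-1}^3+T_{r-1}\le T_{r-1}^4$ items. Since $T_0^4=2^{8M+8}$ and $T_{j+1}^4\le2^{T_j^4}$, the assumption on $\log^{(r)}n$ gives $T_{r-1}^4\le n$. ■

**Corollary 9 (The Price of Determinism)** *For all sufficiently large $n$, uniformly in $r\ge1$,*

$$\max_{F\subseteq\{0,1\}^n}\frac{D_r(F)}{R(F)}=\Theta\Big((\log n)^{1/(2^r-1)}+\log\log\log n\Big),$$

*and, for every fixed $d\ge2$,*

$$\max_{F\subseteq\{0,1\}^n,\ \mathrm{VC}(F)\le d}\frac{D_r(F)}{R(F)}=\Theta_d\big(\log^{(r)}n+\log^*n\big).$$

*For $D(F)$ the two maxima are $\Theta(\log\log\log n)$ and $\Theta_d(\log^*n)$. The first of these losses is multiplicative: for every integer $1\le g\le2^{\sqrt{\log\log n}}$, some $F$ has $R(F)=O(g)$ and $D(F)=\Omega(g\log\log\log n)$.*

**Proof.** By Theorem 1, $R(F)=\Theta(\gamma)$. For the upper bounds, apply (2) with $\min\{r,\lceil\log\log\log n\rceil+1\}$ rounds, and (3) with $\min\{r,\log^*n\}$ rounds.

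For arbitrary classes, use Theorem 7 with $g=1$ and

$$M=\Big\lfloor\tfrac1{48}\big(\tfrac12\log n\big)^{1/(2^r-1)}\Big\rfloor .$$

This gives the term $(\log n)^{1/(2^r-1)}$. If $M=0$, that term is bounded and there is nothing to prove.

Next, use Theorem 7 with $r_0=\lfloor\frac14\log\log\log n\rfloor$ in place of $r$, and with $M=gr_0$. For $g$ in the stated range, its hypothesis holds for large $n$, since $2^{r_0}\log(48g^2r_0)=O((\log\log n)^{3/4})$. Hence $D(F)>gr_0$, while $R(F)=O(g)$.

For VC dimension 2, use Theorem 8 with $M=\lfloor\frac18\log^{(r)}n\rfloor-1$ whenever $\log^{(r)}n\ge16$. This gives the term $\log^{(r)}n$. Finally, use it with both parameters equal to $\lfloor\frac12\log^*n\rfloor$, which is allowed for large $n$. An algorithm with $M$ queries has at most $M$ rounds, so $D(F)=\Omega(\log^*n)$.

Since $D_r(F)\ge D(F)$, the two terms of each bound may be added at the cost of a factor 2. ■

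**Remark 10** *Each random choice in Lemma 6 succeeds with probability at least $1/2$, and success can be checked by listing the cells. Given $F$ as a list, the queries of Algorithm 1 can therefore be found in expected time polynomial in $n$ and $|F|$. Correctness and the query bound hold on every run. For fixed $d$ this time is polynomial in $n$.*

*We do not address efficient decoding for growing $d$, which is raised in Remark 9 of [1]. We also leave open the case $d=1$ of Corollary 9 and the best dependence on $d$ in (3).*
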